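# Structure approximation of Hamiltonian cycles and word reordering: algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many edges of a Hamiltonian cycle can be guessed correctly in polynomial time. In translation terms, this is the number of bigrams of an optimal word order that a decoder can get right. A random tour shares O(1) edges in expectation with a given cycle. We give a randomized polynomial-time algorithm that, for every Hamiltonian graph or digraph on n vertices, outputs a cyclic order sharing Ω(n^{1/34}) edges in expectation with some Hamiltonian cycle. We also show that, unless NP = RP, expected overlap cn^{4/5} cannot be achieved for some constant c, even on undirected graphs. Under this assumption, the best achievable exponent therefore lies strictly between 0 and 1. Under the same assumption, overlap n^{1/2+ε} cannot be achieved for the metric Traveling Salesperson problem or for reordering with general bigram probabilities. For Euclidean instances of fixed dimension, in contrast, one can guess a constant fraction of the edges of every optimal tour in expectation.

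**Keywords** Structure approximation · Hamiltonian cycle · Decoding · Word reordering · Traveling Salesperson problem · Lower bounds

## 1 Introduction

A decoder has to choose the words of a translation and put them in order. Knight (1999) showed that the second task alone is NP-hard, because ordering words under a bigram language model includes finding a Hamiltonian cycle. An imperfect order may still be useful if many of its adjacent pairs are right. This suggests judging an algorithm by how much its output resembles an optimal solution. Hamilton et al. (2007) call this *structure approximation*.

Most results in this setting are negative. For many NP-complete problems it is hard to get noticeably more than half of the bits of a witness right (Feige et al. 2000; Sheldon and Young 2013). Fleming et al. (2015) proved such bounds for alignment and decoding, under both Hamming distance and edit distance. They asked whether any NP-hard problem has a fast approximation algorithm under a non-trivial metric of practical interest.

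We study this question for orderings, with similarity measured by the number of shared adjacent pairs. This is the number of matching bigrams in translation, and the number of common edges in routing. No polynomial-time algorithm can always name even one edge that lies on a Hamiltonian cycle of a digraph, unless P = NP, since it could contract that edge and repeat. An algorithm may nevertheless output n edges of which many are right, without knowing which.

It turns out that this is possible on every Hamiltonian graph, with polynomially many correct edges. It is also NP-hard, under randomized reductions, to get a constant fraction right.

### 1.1 Our results

We call the number of edges that the output shares with a closest optimal solution its *overlap*. The output is a cyclic order of the vertices, and is not required to be a feasible solution.

Our main result is an algorithm with expected overlap Ω(n^{1/34}) on all Hamiltonian graphs and digraphs (Theorem 1). It repeatedly computes a cycle cover that overlaps the earlier ones as little as possible, and then picks one at random. Either a Hamiltonian cycle already meets these covers often, or the covers are well spread. In the second case we prove that a Hamiltonian cycle can be rerouted through a linear number of their arcs (Theorem 2). This combinatorial statement assumes no expansion or connectivity of the covers.

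In the other direction, expected overlap cn^{4/5} is impossible for some constant c unless NP = RP (Theorem 3). With edge weights, the same holds for n^{1/2+ε} and every ε > 0 (Theorem 4). In these reductions, a small boundary determines which of many disjoint edge sets is used throughout a large region.

Finally, we show that geometry changes the answer. For n points in Euclidean space of fixed dimension and any k ≥ 1, one can list O(kn) pairs that include all but n/k edges of every optimal tour. This gives expected overlap Ω(n) (Theorem 5).

| Problem | Achievable overlap | Not achievable unless NP = RP |
|---|---|---|
| Hamiltonian cycle, directed or undirected | Ω(n^{1/34}) | cn^{4/5} |
| Metric Traveling Salesperson | not addressed | n^{1/2+ε} |
| Euclidean Traveling Salesperson, fixed dimension | Ω(n) | not addressed |

We do not determine the exact exponent in the first row. The exponent 1/34 is not optimized, and the guarantee is asymptotic.

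## 2 Word reordering and Hamiltonian cycles

A *tour* on an n-element set V is a cyclic order of V. We identify it with its n arcs, or with its n edges in an undirected problem. A *Hamiltonian cycle* of a graph or digraph G is a tour contained in G. Input graphs have no loops. A *cycle cover* of a digraph is a set of arcs in which each vertex has in-degree and out-degree one. A cycle cover of minimum cost can be found in polynomial time by solving an assignment problem (Kuhn 1955).

**Definition 1** A randomized algorithm *achieves overlap* g(n) if, on every feasible instance with n sufficiently large, it outputs a tour T such that

$$\mathbb{E}\Big[\max_C |T\cap C|\Big]\ge g(n).$$

Here C ranges over the Hamiltonian cycles, or over those of minimum weight if the instance has weights.

Our algorithms have the stronger property that C can be fixed before the random choices are made.

In *word reordering* we are given n−1 distinct words, a sentence boundary symbol, and bigram probabilities b(v|u). We seek a tour on these n symbols that maximizes the product of b(v|u) over its arcs. An instance is feasible if some tour has positive probability. This problem is contained in IBM Model 1 decoding with a bigram language model (Knight 1999).

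Call the model *flat* if, for each u, all nonzero values b(v|u) are equal. All tours of positive probability then tie. The optimal orders are thus the Hamiltonian cycles of the digraph of permitted bigrams, and every Hamiltonian digraph arises this way. More generally, if b(v|u) is proportional to 2^{−w(u,v)} for each u, then the optimal orders are the tours of minimum weight under w.

*Example 1* Take the vertices 1,…,n, the arcs (i,i+1), and all arcs (i,j) with j < i. The only Hamiltonian cycle is 1,2,…,n. A random tour shares O(1) arcs with it in expectation. Choosing a random out-neighbour of each vertex gives only O(log n) correct arcs.

We use the inequality of Hoeffding (1963). A sum of r independent variables in [0,1] deviates from its mean by at least a with probability at most 2exp(−2a²/r). The same bound holds for sampling without replacement.

## 3 Structure approximation for Hamiltonian cycles

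Throughout this section n is sufficiently large, and

$$s=n^{1/34},\qquad z=n^{1/33}.$$

In particular, s times any fixed power of ln n is o(z).

### 3.1 The algorithm

**Theorem 1** *There is a randomized polynomial-time algorithm with the following property. For every Hamiltonian graph or digraph G on n vertices, with n sufficiently large, there is a Hamiltonian cycle C of G such that the output tour T satisfies* $\mathbb{E}|T\cap C|\ge n^{1/34}/40$.

The analysis rests on the following theorem. The *support* of a matrix P is the set of arcs (u,v) with P(u,v) > 0.

**Theorem 2** (Rerouting) *Let σ be a directed tour on V, with n = |V| sufficiently large. Let P be a doubly stochastic V×V matrix with* $\sum_{u,v}P(u,v)^2\le 3s$. *Then there is a tour, contained in the union of σ and the support of P, that has at least n/10 arcs in the support of P.*

*Proof of Theorem 1* An undirected edge can be replaced by two opposite arcs, so let G be a digraph. Put K = ⌈n/s⌉. The algorithm is as follows.

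1. For j = 1,…,K, compute a cycle cover $M_j$ of G that minimizes $\sum_{i<j}|M_i\cap M_j|$.
2. Choose j uniformly at random, and delete a uniformly random arc from each cycle of $M_j$.
3. Join the resulting paths into a tour T in any order.

Each arc of the chosen cover survives with probability at least 1/2. Since K ≤ 2n/s, it suffices to find a Hamiltonian cycle C with $\sum_j|M_j\cap C|\ge n/10$.

Let σ be any Hamiltonian cycle. If $\sum_j|M_j\cap\sigma|\ge n$, take C = σ. Otherwise, since σ is a candidate in every round, $\sum_{i<j}|M_i\cap M_j|<n$ for every j. The average P of the K permutation matrices then satisfies

$$\sum_{u,v}P(u,v)^2=\frac1{K^2}\Big(Kn+2\sum_{i<j}|M_i\cap M_j|\Big)\le\frac{3n}{K}\le 3s.$$

Theorem 2 gives a Hamiltonian cycle C of G with at least n/10 arcs in $\bigcup_jM_j$. □

The rest of this section proves Theorem 2. We first find well-connected bipartite graphs, called blocks, in the support of P. We then show that paths whose ends are evenly distributed in a block can be joined into a single cycle. Finally, we cut σ so that this can be done in every block.

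### 3.2 Finding the blocks

Write σ(x) for the successor of x. We call the arc (x,σ(x)) the *gap* x. Its *tail* is x and its *head* is σ(x). We treat the n tails and the n heads as 2n different objects. Put

$$Q(x,y)=P(x,\sigma(y)).$$

Thus Q(x,y) > 0 means that the tail of gap x may be joined to the head of gap y. The matrix Q is doubly stochastic and has the same sum of squares as P.

A *circulation* is a nonnegative matrix in which each row sum equals the corresponding column sum. We also view it as a weighted digraph. Its *mass* is the sum of its entries. A loop counts as a cycle of length one.

**Lemma 1** *There is a family of weighted directed cycles, each of length at most* $L=10^4s\ln^2n$, *whose sum is entrywise at most Q and has mass at least n/2.*

*Proof* Repeatedly subtract from Q a cycle of length at most L, with the largest possible weight. Each step removes an arc, so the process ends with a circulation R ≤ Q that has no such cycle. We show that R has mass less than n/2.

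We first order the vertices so that backward arcs have small weight. Let β = 1/(2400 s ln n). Given a vertex set W with |W| ≥ 2, choose v ∈ W. Grow the out-ball B around v in R[W] until the weight from B to W∖B is at most β|B|. Every vertex has in-weight at most one, so each growth step multiplies |B| by more than 1+β. The final radius is therefore at most 2 ln n/β ≤ L/2. Grow an in-ball around v in the same way.

The two balls meet only in v, since otherwise R has a cycle of length at most L. The smaller ball B thus has at most ⌊(|W|+1)/2⌋ ≤ 2|W|/3 vertices. Place B after W∖B if it is the out-ball, and before W∖B otherwise. Order both sets recursively.

The backward arcs between the two sets have weight at most β|B|, which we charge equally to the vertices of B. A vertex is charged at most $\log_{3/2}n\le3\ln n$ times. The total backward weight is therefore at most f = n/(800s).

Since R is a circulation, the forward and backward weights across each prefix of the order are equal. Define the span of an arc as the distance between the positions of its ends. Summing over all prefixes shows that the weighted sum of the spans is at most 2fn.

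Put λ = n/(100s). Arcs of span greater than λ have total weight at most 2fn/λ = n/4. At most 2λn arcs have span at most λ. By the Cauchy–Schwarz inequality, their weight is at most $\sqrt{2\lambda n\cdot3s}<n/4$. □

The *bipartite graph* of a circulation q ≤ Q joins the tail of x to the head of y by an edge of weight q(x,y) whenever this weight is positive. We write q(S,T) for the total weight between vertex sets S and T in this graph, and Γ(S) for the neighbourhood of S. A connected component with at least two vertices is a *block*.

**Lemma 2** *There is a circulation q ≤ Q, with mass at least n/3 and all entries at most z²/n, such that every block W satisfies*

$$q(S,W\setminus S)\ge |S|/z\qquad\text{for all }S\subseteq W\text{ with }|S|\le|W|/2. \tag{1}$$

*Proof* Start with the cycles of Lemma 1, and let q always denote the sum of the remaining cycles. To delete a set of edges, discard every cycle that uses one of them. This keeps q a circulation. It reduces the mass by at most L times the current weight of those edges.

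First delete all entries larger than z²/n. Their total weight is at most 3sn/z².

Next maintain a partition of the 2n tails and heads, starting with a single part. While some part W has a subset S violating (1), delete the edges between S and W∖S and split the part. Charge the deleted weight to the vertices of S. Each vertex is charged at most log₂(2n) times, so these edges have total weight at most 2n log₂(2n)/z.

The mass lost is at most

$$L\big(3sn/z^2+2n\log_2(2n)/z\big)=o(n).$$

At the end, no edge joins different parts and every part satisfies (1). The parts with at least two vertices are therefore exactly the blocks. □

Fix this q. The tail and the head of a gap x have the same weighted degree, which we denote by μ(x) ≤ 1. For a set F of gaps, of tails or of heads, let μ(F) be the sum of these degrees.

By (1), every vertex of a block has weighted degree at least 1/z, and hence at least n/z³ neighbours. The number k of blocks thus satisfies

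$$k\le z^3. \tag{2}$$

### 3.3 Joining paths inside a block

Fix a block with tails X and heads Y. Put

$$m=\mu(X)=\mu(Y),\qquad \delta=\frac{n}{20z^4m}.$$

Since n/z⁴ ≤ m ≤ n, we have 1/(20z⁴) ≤ δ ≤ 1/20. The product δm = z²⁹/20 is the same for all blocks.

The next lemma provides a small family of sets that accounts for every possible violation of Hall's condition.

**Lemma 3** *There is a family 𝓕 of subsets of X and subsets of Y, with* $\ln|\mathcal F|=O(z^6\ln n)$, *that has the following property. Suppose that S ⊆ X and T ⊆ Y are nonempty and have no edge between them. Then there are S′,T′ ∈ 𝓕 with S ⊆ S′ ⊆ X, T ⊆ T′ ⊆ Y and*

$$\mu(S')+\mu(T')\le(1-10\delta)m.$$

*Proof* Let η = 1/(4z⁴). For every Z ⊆ X with |Z| ≤ 4z⁶+1 and every y ∈ Y, put into 𝓕 the sets

$$T_Z=Y\setminus\Gamma(Z),\qquad S_{Z,y}=\{x\in X\setminus\Gamma(y):q(x,T_Z)\le\eta\}.$$

This family has the stated size.

Given S and T, choose x₀ ∈ S and y ∈ T, and start with Z = {x₀}. While some x ∈ S has $q(x,T_Z)>\eta$, add x to Z. Each addition removes more than ηn/z² vertices from $T_Z$, so there are at most 4z⁶ additions. At the end, $S'=S_{Z,y}$ contains S and $T'=T_Z$ contains T. Moreover, q(S′,T′) ≤ n/(4z⁴).

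Split the block into S′ ∪ (Y∖T′) and T′ ∪ (X∖S′). These sets contain Γ(x₀) and Γ(y) respectively, so each has at least n/z³ vertices. By (1),

$$q(S',T')+q(X\setminus S',Y\setminus T')\ge n/z^4.$$

It follows that

$$m-\mu(S')-\mu(T')=q(X\setminus S',Y\setminus T')-q(S',T')\ge\frac{n}{2z^4}=10\delta m.\qquad\square$$

Call a nonempty subset A of X, or of Y, *j-typical* if

$$\frac{|A\cap F|}{|A|}\le\frac{\mu(F)}m+j\delta\qquad\text{for all }F\in\mathcal F.$$

Suppose that A ⊆ X and B ⊆ Y are 4-typical. Then every nonempty S ⊆ A satisfies

$$\frac{|\Gamma(S)\cap B|}{|B|}\ge\min\Big\{1,\ \frac{|S|}{|A|}+2\delta\Big\}. \tag{3}$$

Indeed, if T = B∖Γ(S) is nonempty, Lemma 3 gives |S|/|A| + |T|/|B| ≤ 1 − 10δ + 8δ. We use three consequences of (3).

* (a) Every vertex of A has a neighbour in B.
* (b) If |A| = |B|, there is a perfect matching between A and B, by Hall's theorem.
* (c) If A is split into two nonempty parts, at least 2δ|B| vertices of B have a neighbour in each part. This follows by adding (3) for the two parts.

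A *piece* is an object with a *start* in Y and an *end* in X. One piece may follow another if the end of the earlier piece is adjacent in the block to the start of the later one.

**Lemma 4** *Consider N ≥ m/3 pieces with distinct starts and distinct ends. If the set of starts and the set of ends are both 1-typical, then all the pieces can be joined into a single cycle.*

*Proof* Call a set of pieces j-typical if its starts and its ends are both j-typical. Put r = ⌈z¹⁴ ln² n⌉. Since δN ≥ z²⁹/60, we have

$$r^2=o(\delta N),\qquad 2/r\le\delta.$$

We call the set of unused pieces the *pool*. As long as at most 3r² pieces have been used, the pool is 2-typical and has at least N/2 members.

A random r-subset of a 2-typical set of pieces is 3-typical with probability at least 1 − n⁻². This follows from Hoeffding's inequality and a union bound over 𝓕, because 2δ²r ≥ z⁶ ln² n/200.

*Planting switches.* Take a 3-typical set of r pieces from the pool. We extend them into r sequences, called *strands*. A *switch* consists of two joins, on different strands, that could also be made crosswise. We maintain a forest on the strands whose edges are switches. Initially it has no edges. At the beginning of each round, the set A of current ends of the strands will be 3-typical.

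Suppose that the forest is not connected. Split A into the ends A₁ belonging to one component and the remaining ends A₂. By (c), at least δN > r² pieces in the pool have starts adjacent to both A₁ and A₂. There are fewer than r² pairs in A₁×A₂. Hence there are a₁ ∈ A₁, a₂ ∈ A₂ and two pieces p₁,p₂ in the pool whose starts are both adjacent to a₁ and to a₂.

Append p₁ at a₁ and p₂ at a₂. These two joins form a switch, which we add to the forest. Only two ends have changed, so the set of ends is 4-typical. Now take a 3-typical set of r pieces from the pool and use (b) to append one to each strand. This completes the round.

After r−1 rounds the forest is a spanning tree. No join belongs to two switches.

*Using the remaining pieces.* By (a), we can extend one strand by fewer than r pieces so that the size of the pool becomes divisible by r. Only one end changes, so the ends remain 4-typical. In total, fewer than 3r² pieces have been used.

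Partition the pool at random into sets of size r. With positive probability all of them are 3-typical. Append these sets one after another, using (b). Finally, use (b) to match the ends of the strands to their starts. All pieces now lie on disjoint cycles, and each strand lies on one cycle.

*Merging.* Consider the switches one at a time. If the two joins of a switch lie on different cycles, make them crosswise, which merges those cycles. Otherwise leave them alone. In both cases the pieces of the two original strands lie on a common cycle from then on. Since the switches form a spanning tree, only one cycle remains. □

### 3.4 Cutting the tour

Number the blocks 1,…,k, and let $m_i$ be the value of m for block i. A gap x with μ(x) > 0 has *type* (i,j) if its head lies in block i and its tail lies in block j.

**Lemma 5** *There is a set U of gaps, each with μ(x) > 0, such that the following hold.*

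1. *Each block i contains equally many heads and tails of gaps in U, and at least* $m_i/3$ *of each. These heads and these tails form 1-typical sets.*
2. *For every type occurring in U, some two gaps of U of that type are consecutive among the gaps of U along σ.*

*Proof* Let $w_{ij}$ be the sum of μ(x) over the gaps of type (i,j). Row i and column i of w both sum to $m_i$, so w is a circulation on the blocks.

*A random approximation.* Put each gap x into a set U₀ independently with probability μ(x)/2. Consider the sets of gaps given by the types, by the sides of the blocks, and by the members of the families 𝓕. There are exp(O(z⁶ ln n)) such sets F. By Hoeffding's inequality, we can fix U₀ so that all of them satisfy

$$\big||U_0\cap F|-\mu(F)/2\big|\le z^4\sqrt n. \tag{4}$$

*Reserving intervals.* Let θ = ⌈z³√n⌉. We reserve pairwise disjoint intervals of gaps along σ, at most one for each type. Suppose that some type has no interval yet and has at least θ gaps outside the reserved intervals. These gaps divide the tour into at least θ stretches. At most k² ≤ θ/2 of the stretches contain a reserved interval. Reserve the shortest of the others, including its two end gaps. It has at most 2n/θ+1 gaps.

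Repeat this for as long as possible. By (2), the total number of reserved gaps is at most k²(2n/θ+1) ≤ 3θ.

*Making the counts exact.* Decompose w/2 into at most k² weighted simple cycles, allowing loops. Discard the cycles of weight less than 4θ, and round the other weights down to even integers. This gives a circulation c ≤ w/2 with even integer entries, and

$$\sum_{i,j}(w_{ij}/2-c_{ij})\le4k^3\theta. \tag{5}$$

If $c_{ij}>0$, then $w_{ij}\ge8\theta$. Since μ ≤ 1, the number of unreserved gaps of type (i,j) is then at least

$$w_{ij}-3\theta\ \ge\ w_{ij}/2\ \ge\ \max\{c_{ij},\theta\}.$$

In particular, this type has a reserved interval. Put the two end gaps of that interval into U, together with exactly $c_{ij}-2$ unreserved gaps of the type. Choose the latter to be a subset or a superset of the unreserved gaps of that type in U₀. Put no other gaps into U.

No gap of U lies in the interior of a reserved interval, so property 2 holds. Since c is a circulation, each block contains equally many heads and tails of U.

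By (4) and (5), the symmetric difference of U and U₀ has size

$$O(k^2z^4\sqrt n+k^3\theta)=O(z^{12}\sqrt n)=O(z^{28.5}).$$

This is o(δm) for every block. So U has m/2 + o(δm) members on each side of the block, and at most μ(F)/2 + o(δm) members in each F ∈ 𝓕. Property 1 follows. □

*Proof of Theorem 2* Remove the gaps of U from σ. This leaves |U| paths, some of which may be single vertices. Each starts at the head of one gap of U and ends at the tail of the next. Form a multidigraph H on the blocks with one arc for each path, directed from the block of its start to the block of its end.

By property 1 of Lemma 5, in-degrees equal out-degrees in H. By property 2, H has an arc from i to j whenever type (i,j) occurs in U. Thus the paths on the two sides of any removed gap lie in the same weak component of H. Walking around σ shows that H is weakly connected, so it has an Euler tour.

The Euler tour arranges the paths in one cyclic sequence, such that the end and the start at each junction lie in the same block. These junctions need not yet be arcs in the support of P.

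Now process the blocks one at a time. For block i, cut the cyclic sequence at all junctions in that block. This leaves pieces whose starts and ends are exactly the heads and tails of U in block i. By Lemma 4, edges of the block rejoin these pieces into one cyclic sequence. The junctions in the other blocks are unchanged.

At the end, every junction is an arc in the support of P. We have obtained a tour, and its number of junctions is $|U|\ge\sum_i m_i/3\ge n/9$. □

## 4 Structure inapproximability

The usual lower bounds for structure approximation make many copies of one hard choice. If that choice is between two sets of edges, a guess is right half of the time. To exclude even a small constant fraction, we need a choice among many disjoint edge sets. The gadgets enforcing the choice must also be small, since their own edges may be easy to guess.

### 4.1 Controlling edges by a circuit

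The following lemma is a form of the standard reduction to Hamiltonian cycle. We include a proof because we need the linear bound on its size.

**Lemma 6** *Let G be an undirected graph with marked edges* $e_1,\dots,e_p$ *and an unmarked edge* $e_0$ *incident to a vertex of degree two. Let Ψ(y,w) be a Boolean circuit with fan-in two and size g ≥ p, where* $y\in\{0,1\}^p$. *Call a Hamiltonian cycle of G accepted if its indicator vector y on the marked edges satisfies Ψ(y,w) = 1 for some w.*

*In polynomial time one can construct a graph G′ by replacing* $e_0,\dots,e_p$ *with O(g) new vertices and edges incident to them, so that the following holds. The Hamiltonian cycles of G′ and the accepted cycles of G have exactly the same restrictions to the unchanged edges.*

*Proof* We use the exclusive-or gadget of Garey et al. (1976). Given two edges, subdivide each four times. For i = 1,…,4, join the two ith subdivision vertices through a new vertex of degree two.

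A Hamiltonian cycle must use all four connecting paths. On each subdivided edge it therefore uses either the first, third and fifth segments, or the second and fourth. Making the same choice on both edges closes a short cycle. Making different choices gives a path through all twelve new vertices between the ends of one original edge.

The gadget thus enforces that exactly one of the two edges is used. The first segment of a subdivided edge records whether that edge is used, so it can stand for the edge in a further gadget.

Express Ψ = 1 by O(g) constraints of the form "exactly one of these three literals is true", using O(g) auxiliary variables (Schaefer 1978). Every Hamiltonian cycle of G uses e₀. Replace e₀ by a chain of bundles of parallel edges, separated by vertices of degree two. The chain has a bundle of two edges for each variable, labelled by its two literals. It also has a bundle of three edges for each constraint, one for each of its literals. A Hamiltonian cycle uses exactly one edge of each bundle.

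Attach an exclusive-or gadget between each constraint edge for a literal ℓ and the variable edge labelled ¬ℓ. Also attach one between $e_i$ and the edge labelled $\neg y_i$, for each i ≥ 1. These gadgets enforce exactly the constraints and the agreement of y with the marked edges. Any remaining parallel edges are interchangeable, and duplicates can be deleted. □

### 4.2 Unweighted graphs

**Theorem 3** *There is a constant c such that, unless NP = RP, no randomized polynomial-time algorithm achieves overlap* $cn^{4/5}$ *for Hamiltonian cycle. This holds both for undirected graphs and for digraphs.*

*Proof* It suffices to treat undirected graphs, since each edge can be replaced by two arcs. By Valiant and Vazirani (1986), NP = RP follows if, in randomized polynomial time, we can find the satisfying assignment of any formula φ that has exactly one. Let h be the length of φ, padded to be sufficiently large.

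*The steps.* Let $g_1,\dots,g_t$ be the vectors in {1,…,h}² with coprime coordinates, in order of increasing slope. We have h²/3 ≤ t ≤ h². Put

$$v_j=g_1+\dots+g_j,\qquad K=\lfloor t/2\rfloor=\Theta(h^2).$$

All coordinates of the $v_j$ are at most h³. For u ∈ {1,…,K}, consider the linear function $\lambda_u(v)=\det(v,g_{2u})$. It is positive on $g_j$ for j < 2u, zero for j = 2u, and negative for j > 2u. Its maximum over $v_1,\dots,v_{2K}$ is therefore attained exactly at $v_{2u-1}$ and $v_{2u}$.

*The graph.* Let A and B be two copies of the square {1,…,h⁵}². Join a ∈ A to b ∈ B whenever $b-a\in\{v_1,\dots,v_{2K}\}$. Call this graph the *core*. Let $F_u$ be the set of core edges with difference $v_{2u-1}$ or $v_{2u}$.

The sets $F_1,\dots,F_K$ are disjoint. Each has maximum degree at most two. None contains a cycle, since a walk that alternates between its two kinds of edges moves by the same nonzero vector every two steps.

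A core vertex is a *border vertex* if one of its coordinates is at most h³ or greater than h⁵−h³. There are O(h⁸) border vertices. Give each of them two new neighbours, called its *ports*. Join all the ports and two further vertices into a clique. Add one last vertex, adjacent only to those two. Call the resulting graph G, and mark the edges between border vertices and their ports.

For each u we define a *pattern* on the marked edges. The first port edge of a border vertex is used exactly when its neighbour along $v_{2u-1}$ would fall outside the square. The second is used exactly when this happens for $v_{2u}$.

There is a Hamiltonian cycle with pattern u. Indeed, $F_u$ and the prescribed port edges form disjoint paths that cover the core and end in the clique. They can be joined to each other, and to the remaining vertices, through the clique.

Conversely, let F be the set of core edges of any Hamiltonian cycle with pattern u. Every core vertex has the same degree in F as in $F_u$. These degrees determine both |F| and

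$$\sum_{ab\in F}\lambda_u(b-a)=\sum_{b\in B}\deg_F(b)\lambda_u(b)-\sum_{a\in A}\deg_F(a)\lambda_u(a).$$

Every edge of $F_u$ maximizes $\lambda_u(b-a)$, so every edge of F must do so too. Hence $F=F_u$.

*The circuit.* Suppose that we have a list of at most K distinct bit strings of equal length, and that the string numbered u* is a prefix of the satisfying assignment. Let Ψ(y,w) check that w satisfies φ, that w begins with some string u of the list, and that y is pattern u.

Checking φ, finding u and looking up its two vectors take O(h³) gates. Whether a step leaves the square is determined by two tests, each involving one coordinate of the vertex. All such tests together take O(h⁵ log h) gates. After that, each port needs O(1) gates. Thus Ψ has size O(h⁸).

Lemma 6 gives a Hamiltonian graph G′ on n = 2h¹⁰ + O(h⁸) vertices. Every Hamiltonian cycle of G′ consists of $F_{u^*}$ and O(h⁸) other edges, since each other edge has an endpoint outside the core.

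*Shortening the list.* Suppose that an algorithm achieves overlap $cn^{4/5}$, and let T be its output on G′. Both $n^{4/5}$ and n/K are Θ(h⁸). So if c is a sufficiently large absolute constant,

$$\mathbb{E}|T\cap F_{u^*}|\ge cn^{4/5}-O(h^8)\ge4n/K.$$

Run the algorithm n³ times. Keep those strings u for which the average of $|T\cap F_u|$ is at least 2n/K. By Hoeffding's inequality, u* is kept except with exponentially small probability. Since $\sum_u|T\cap F_u|\le n$ in every run, at most K/2 strings are kept.

Start with the empty prefix. Alternately extend every prefix by one bit in both ways, and shorten the list as above. After at most h rounds we have a list of full assignments, which contains the satisfying one with high probability. We find it by testing each of them. □

### 4.3 Weighted graphs

With weights, a convex cost can replace the convex polygon. A one-dimensional core then suffices, and its border is smaller.

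**Theorem 4** *Let ε > 0. Unless NP = RP, no randomized polynomial-time algorithm achieves overlap* $n^{1/2+\varepsilon}$ *for the metric Traveling Salesperson problem. This holds even for integer distances bounded by a polynomial in n.*

*Proof* We may assume that ε ≤ 1/2. We modify the proof of Theorem 3, now taking $K=h^{\lceil2/\varepsilon\rceil}$. Let A and B be copies of {1,…,K²}, and let $v_j=j$ for 1 ≤ j ≤ 2K. The border consists of the first and last 2K vertices of each copy. Define the sets $F_u$, the ports, the patterns and G′ as before. The circuit has size $O(Kh\log K)=O(K^{1+\varepsilon})$, so n = Θ(K²).

Give a core edge ab weight (b−a)², and give all other edges of G′ weight zero. For the core edge set F of a Hamiltonian cycle with pattern u, the degrees determine |F| and $\sum_{ab\in F}(b-a)$. The weight of the cycle therefore differs by a constant from

$$\sum_{ab\in F}(b-a-2u+1)(b-a-2u).$$

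Each term is nonnegative, and vanishes exactly on the edges of $F_u$. Hence every Hamiltonian cycle of minimum weight consists of $F_{u^*}$ and $O(K^{1+\varepsilon})$ other edges.

Let W be one more than the total weight of G′. Give each non-edge weight W, and then add W to the weight of every pair. All distances now lie between W and 2W, so they form a metric. Its optimal tours are the Hamiltonian cycles of G′ of minimum weight.

Overlap $n^{1/2+\varepsilon}=\Theta(K^{1+2\varepsilon})$ implies $\mathbb{E}|T\cap F_{u^*}|\ge4n/K$ for large h. The list can thus be shortened as before. □

The correspondence in Sect. 2 turns these theorems into statements about decoding.

**Corollary 1** *For word reordering with a flat bigram model, overlap* $n^{1/34}/40$ *is achievable in randomized polynomial time. Unless NP = RP, overlap* $cn^{4/5}$ *is not achievable for flat models, where c is the constant of Theorem 3. Under the same assumption, overlap* $n^{1/2+\varepsilon}$ *is not achievable for general bigram models, for any ε > 0.*

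### 4.4 Previous work on structure approximation

Kumar and Sivakumar (1999) used error-correcting codes to construct verifiers whose witnesses are hard to approximate. Feige et al. (2000) treated natural encodings for most of Karp's problems. Sheldon and Young (2013) sharpened many of these bounds to distance n/2 − n^ε for witnesses of n bits. They also gave algorithms reaching distance n/2 for problems such as Vertex Cover, which is the expected distance of a random string. Fleming et al. (2015) extended the lower bounds to edit distance and to translation problems.

Hamming distance between characteristic vectors gives credit for correctly omitted edges, whereas overlap counts only edges that are present. We know of no earlier algorithm with polynomial overlap on all Hamiltonian graphs, and of no earlier hardness bound of the form n^{1−ε}. The repeated elimination of candidates in Theorem 3 is in the spirit of Sheldon and Young's argument for the universal verifier.

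Theorem 2 is related to the study of second Hamiltonian cycles. For example, Thomassen (1998) proved that regular undirected Hamiltonian graphs of large degree have a second one. We need a directed statement, and a new cycle that takes linearly many arcs from a prescribed set.

Several ingredients of the proofs have established precedents.

* Lemma 1 combines region growing (Leighton and Rao 1999) with a counting argument like that of Huang et al. (2013) for Eulerian digraphs.
* The blocks resemble the robust components of Kühn et al. (2015).
* Lemma 3 uses the fingerprint method of Kleitman and Winston (1982).
* Lemma 4 is a variant of the Hamiltonicity theorems for robustly expanding digraphs (Kühn et al. 2010; Lo and Patel 2018). Its last step is cycle patching, as in Karp (1979).
* The convex polygon in Theorem 3 is that of Jarník (1926). Steps in convex position were used to force unique paths by Hesse (2003) and by Coppersmith and Elkin (2006).

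## 5 Euclidean instances

The Euclidean Traveling Salesperson problem is NP-hard already in the plane (Papadimitriou 1977). Unlike the general metric problem, it admits linear overlap. In this section the dimension d is fixed, and the input consists of n distinct points with rational coordinates. Constants in O(·) and Ω(·) may depend on d.

We use a known packing property of tours, of the kind studied by Chandra et al. (1999).

**Lemma 7** *In an optimal tour, only O(1) edges of length at least ℓ have an endpoint in any given cube of side ℓ.*

*Proof* Orient the tour. Partition the cube into O(1) sets of diameter less than ℓ/2. Partition the unit sphere of directions into O(1) sets of diameter at most one.

Suppose that two arcs (a,b) and (a′,b′), with ℓ ≤ |ab| ≤ |a′b′|, start in the same set and have directions in the same set. Then

$$|bb'|\le|aa'|+(|a'b'|-|ab|)+|ab|=|aa'|+|a'b'|.$$

Replacing the two edges by aa′ and bb′ gives another tour. Its length changes by at most 2|aa′| − |ab| < 0, a contradiction. So only O(1) long arcs start in the cube. Reversing the orientation bounds the number that end there. □

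**Theorem 5** *Fix d. Given n points in* $\mathbb{R}^d$ *and an integer k ≥ 1, one can compute in deterministic polynomial time a set of O(kn) pairs that contains all but at most n/k edges of every optimal tour. In randomized polynomial time, one can output a tour T such that* $\mathbb{E}|T\cap C|=\Omega(n)$ *for every optimal tour C.*

*Proof* Let t ≥ 2 be a sufficiently large constant multiple of k. If t > n, output all pairs. Otherwise scale the points into $[0,1)^d$ and consider half-open dyadic cubes.

Start at a level where each cube contains at most one point, and work upwards. Mark a cube if it contains at least t points that lie in no smaller marked cube, and call these points its *group*. Mark the root in any case, with the remaining points as its group. There are at most 2n/t marked cubes. Each group has at most $2^dt$ points, since each child cube passes up fewer than t. Only polynomially many nonempty cubes are examined.

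For each marked cube Q, consider the at most $3^d$ dyadic cubes Q′ of the same side that equal or touch Q. For each Q′, output all pairs between the group of Q and the group of the smallest marked cube containing Q′. This gives O(tn) pairs in total.

Let uv be an edge of an optimal tour. Name its ends so that the marked cube Q whose group contains u is no larger than the corresponding cube for v. Let ℓ be the side of Q. If |uv| < ℓ, then v lies in one of the cubes Q′. The smallest marked cube containing v has side at least ℓ, so it is also the smallest marked cube containing Q′. Hence uv is output.

By Lemma 7, each marked cube accounts for only O(1) of the remaining edges. The number of missed edges is thus O(n/t), which is at most n/k by the choice of t.

For the second statement take k = 4. We obtain a graph with at most γn edges, for some integer constant γ, that contains at least 3n/4 edges of every optimal tour. Delete its vertices of degree greater than 16γ. There are at most n/8 of them, so at least n/2 edges of every optimal tour remain.

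Greedily partition the remaining edges into at most 32γ matchings. Choose one uniformly at random and extend it to a tour. Its expected overlap with each optimal tour is at least n/(64γ). □

## 6 Conclusions

Shared adjacency is a natural measure under which NP-hard problems have non-trivial structure approximations. For Hamiltonian cycle, and for word reordering with flat bigram models, repeated use of the assignment problem beats random guessing by a polynomial factor. Unless NP = RP, no efficient algorithm recovers a constant fraction of a solution on all such instances. For Euclidean tours in fixed dimension, a constant fraction can be recovered.

Two questions remain open. The first is the exact exponent for Hamiltonian cycle, which lies between 1/34 and 4/5 if NP ≠ RP. A version of Theorem 2 with a larger s would improve the guarantee of the same algorithm, run with correspondingly fewer rounds. The second is whether polynomial overlap is achievable with arbitrary weights. Our rerouting argument does not control the weight of the new tour, so it does not settle that case.
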